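\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\title{Optimal Resparsification Against an Adaptive Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maintain a $(1\pm\eps)$ spectral sparsifier with $O(n\eps^{-2})$ edges over a stream of edge insertions, storing $O(n\eps^{-2})$ words between insertions.
This holds for every $\eps$, and even if each edge is chosen by an adversary who sees the algorithm's entire memory.
The space matches, up to a constant factor, what is needed to write down an offline sparsifier.
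\end{abstract}

\section{Introduction}

The edges of a weighted graph $G$ on $n$ vertices arrive one at a time.
At every moment we want a reweighted subgraph $H$ with $(1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G$, where $L$ denotes the Laplacian.
Each edge may be chosen by an adversary who sees our memory and all our past coin flips, as in the white-box model of \cite{ABJ22}.
Some dependence of this kind is present whenever the sparsifier is used to decide what to insert next.

Offline, $O(n\eps^{-2})$ edges suffice \cite{BSS12}.
For $\eps\ge n^{-1/5}$, any data structure that approximates all cuts needs $\Omega(n\eps^{-2}\log n)$ bits \cite{CKST19}.

Kelner and Levin \cite{KL13} suggested sparsifying the stored graph again whenever it becomes too large.
Pachocki \cite{Pac16} analyzed this as a game and showed that $O(n\eps^{-2}\log n)$ edges suffice for a stream fixed in advance; see also \cite{KPPS17}.
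Cohen-Addad, Woodruff, Xie and Zhou \cite{CWXZ25} reduced the factor $\log n$ to $\operatorname{poly}(\log\log n)$.
For adaptive streams, Goranci, Kyng, Probst Gutenberg, Zhao and Z\"ocklein \cite{GKP26} proved that online sampling \cite{CMP16} is correct with $O(n\eps^{-2}\log^2n)$ edges.
Passing that sample through merge-and-reduce again leaves a $\operatorname{poly}(\log\log n)$ overhead.
Our main result, Theorem~\ref{thm:stream}, is that no overhead is necessary: $O(n\eps^{-2}\log n)$ \emph{bits} suffice against an adaptive adversary.

There are two obstacles.
The first is adaptivity.
Pachocki measures variance relative to the final graph, which an adaptive adversary chooses after seeing the coins.
If variance is measured relative to the current graph instead, an old edge pays the same amount every time the degrees double.
We therefore cap the weight of an edge using the \emph{geometric mean} of an endpoint's degree when the edge was inserted and its degree now.
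This makes the lifetime variance of an edge summable and costs only a constant factor in space.

The second obstacle is the logarithm in matrix concentration.
For large $\eps$ it comes from bad luck on small vertex sets.
We resample only a graph of high girth, on which small sets cannot carry much error, and we show that the error is then small everywhere.
An edge that would close a short cycle can be named by a short path, so we can afford to keep such edges at much higher accuracy.

Several ingredients are borrowed.
We use the changing isotropic position of \cite{GKP26}, discrepancy walks \cite{BG17,RR20}, decrementing in the style of Misra and Gries \cite{MG82}, bundles of greedy spanners \cite{ADD93,Kou14}, and short cycle decompositions \cite{CGP18}.
The link between girth and random signings goes back to work such as \cite{MOP20}, and compact encodings of merge-and-reduce buffers appear in \cite{WWXZ26}.

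Space means the number of bits kept between arrivals, the measure to which the lower bound applies.
While processing an arrival we use polynomial scratch space and real arithmetic.
The proof is specific to graphs; we do not obtain the analogue for general matrices.

\section{Preliminaries}

Fix a constant $c\ge2$, on which other constants may depend.
The stream has at most $n^c$ edges, with positive integer weights at most $n^c$.
\emph{Whp} means with probability $1-O(n^{-c})$.
Logarithms are to base $2$, and $x\lesssim y$ means $x\le y\log^{O(1)}n$.

It is enough to obtain error $O(\eps)$ when $n$ is large, $\eps$ is below a small constant, and $k:=\eps^{-2}$ is an integer.
We assume $k\le n$, since otherwise we can store all of $G$. Set
\[
N=2n,\quad \ell=\lceil\log^3n\rceil,\quad \Delta=k\ell,\quad \phi=\ell^{-2},\quad \Lambda=\ell^2,\quad m=8kN\ell^2,\quad \rho=200c\eps\le\tfrac18 .
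\]
Let $U=n^{\Theta(1)}$ be a sufficiently large power of two.
There are two regimes.
\begin{itemize}
\item In the \emph{coarse} regime, $\log k\le(\log n)^{1/6}$. We set $q=\lceil\log\log n\rceil$, $g=120q\lceil\log\Delta\rceil$ and $B=2^{g/2}$.
\item In the \emph{fine} regime, $\log k>(\log n)^{1/6}$. We set $B=k/4$.
\end{itemize}
In both, $B\le n$ and $B$ exceeds every fixed power of $\log n$. Put $\delta=B^{-1/3}$.

We rely on four known results.

\begin{theorem}[\cite{BSS12}]\label{thm:bss}
Given a graph on $N$ vertices and $\eta\in(0,1)$, one can find in polynomial time a reweighted subgraph with $O(N\eta^{-2})$ edges that is a $(1\pm\eta)$ spectral approximation.
\end{theorem}

\begin{theorem}[{\cite[Section 3]{GKP26}}]\label{thm:online}
Let $\tau_i$ be the leverage score of the $i$-th edge among the first $i$ edges. Then $\sum_i\tau_i=O(n\log n)$.
Suppose that edge $i$ is kept with probability $p_i\ge\min\{1,Ck\tau_i\log n\}$ and its weight is divided by $p_i$, where $C$ is a large constant.
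The edge and $p_i$ may depend on all earlier coins.
Then whp, at all times, the kept edges are a $(1\pm\eps)$ spectral approximation of the edges seen so far.
\end{theorem}

\begin{theorem}[\cite{BG17}]\label{thm:bg}
For every subspace of $\mathbb R^p$ of dimension at least $3p/4$ there is a matrix $K\succeq0$ with range in the subspace, $K_{ii}\le1$, $\tr K\ge p/4$ and $K\preceq4\operatorname{diag}(K)$.
It can be found by semidefinite programming.
\end{theorem}

The last result is the sharp matrix concentration theorem of Brailovskaya and van Handel \cite[Section 2.3.2]{BvH24}, which builds on \cite{BBvH23}, combined with Lehner's formula \cite{Leh99}.

\begin{theorem}\label{thm:free}
Let $A,Y_1,Y_2,\dots$ be finitely many symmetric $d\times d$ matrices, and let $\sigma_j$ be independent random signs. Put
\[
R=\max_j\norm{Y_j},\qquad \sigma^2=\Big\|\sum_jY_j^2\Big\|,\qquad \nu^2=\max_{\norm F_F=1}\sum_j\tr(FY_j)^2 .
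\]
For every $Z\succ0$ and $p\ge\log d$, with probability at least $1-2de^{-p}$,
\[
\lambda_{\max}\Big(A+\sum_j\sigma_jY_j\Big)\le\lambda_{\max}\Big(A+Z^{-1}+\sum_jY_jZY_j\Big)+O\big((\sigma\nu)^{\frac12}p^{\frac34}+\nu p^{\frac12}+R^{\frac13}\sigma^{\frac23}p^{\frac23}+Rp\big).
\]
\end{theorem}

Parallel edges count as a cycle of length two.
A graph is \emph{$2$-degenerate} if every subgraph has a vertex of degree at most $2$.
By the Moore bound, a graph of girth greater than $2j$ on at most $2^j$ vertices is $2$-degenerate.

\begin{lemma}\label{lem:sparse}
Consider a weighted graph in which each vertex $u$ has weighted degree at most $D_u$, and each edge at $u$ has weight at most $2D_u/k$.
If the support of $v$ induces a $2$-degenerate subgraph, then $\sum_{e=ux}2w_e|v_uv_x|\le5\eps\sum_uD_uv_u^2$.
\end{lemma}
\begin{proof}
Orient that subgraph with out-degrees at most $2$.
For an edge $u\to x$ use $2|v_uv_x|\le v_u^2/\eps+\eps v_x^2$.
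The coefficient of $v_u^2$ is at most $4\eps D_u$ from outgoing edges and $\eps D_u$ from incoming ones.
\end{proof}

\section{The Game}

The game is played on $N$ vertices with a weighted multigraph $S$, initially empty.
A \emph{piece} is a connected simple graph $P$ on some of the vertices.
Its degrees $d_P(u)$ must lie in $[k,\Delta]$, and its random walk must have spectral gap at least $\phi$.
All its edges have the same weight $\omega_P$, a power of two in $[U^2,n^{O(1)}]$.
Write $L_P(v)=\omega_P\sum_{ux\in P}(v_u-v_x)^2$, and let $\cL(v)$ be the sum of $L_P(v)$ over the pieces played so far.

The adversary sees everything and has two moves.
\begin{enumerate}
\item \textbf{Insert} a piece $P$. In the coarse regime, $S\cup P$ must have girth greater than $g$.
Over the whole game, each vertex may lie in at most $\ell^2$ pieces, and the pieces may have at most $m$ edges in total.

A filter accepts or rejects each vertex of $P$.
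An edge $e$ with both ends accepted joins $S$, with weight $w_e$ initially equal to $\omega_e:=\omega_P$.
The other edges are \emph{set aside} and never change.
\item \textbf{Thin} $S$. This is allowed when $S$ has at least $8kN$ free edges.
\end{enumerate}
We now specify the filter, the free edges and the thinning.

\paragraph{The filter.}
For each possible piece weight $\omega$ we keep $t=\lceil\sqrt B\rceil$ initially empty graphs whose nodes are pieces. Their edges are called \emph{links} of weight $\omega$.
Each vertex $u$ is accepted in its first piece, which becomes its \emph{anchor}.

Suppose later that $u\in P$ has anchor $P'$, and let $\omega=\min\{\omega_P,\omega_{P'}\}$.
If each of the $t$ graphs for $\omega$ joins $P$ to $P'$ within $2\lceil\log n\rceil$ steps, then $u$ is accepted in $P$, and $P$ becomes its anchor if $\omega_P>\omega_{P'}$.
Otherwise $u$ is rejected in $P$, and the link $PP'$ is added to one graph that had no such path.

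\paragraph{Free edges.}
Let $D_u=\sum_P\omega_Pd_P(u)$, summed over the pieces in which $u$ has been accepted.
When $e=ux$ joins $S$, record the largest power of two $\theta_{e,u}$ that is at most the updated $D_u$, and similarly $\theta_{e,x}$.
The edge is \emph{free} if
\begin{equation}\label{eq:free}
w_e\le\min\Big\{\tfrac1k\sqrt{\theta_{e,u}D_u},\ \tfrac1k\sqrt{\theta_{e,x}D_x},\ \Lambda\omega_e\Big\}.
\end{equation}

\paragraph{Thinning.}
Only free edges move, and at every vertex $u$ we preserve the two sums
\begin{equation}\label{eq:sums}
\sum_{e\ni u}w_e\qquad\text{and}\qquad\sum_{e\ni u}w_e\,\theta_{e,u}^{-1/2}.
\end{equation}

In the coarse regime, take $8N$ free edges.
Apply Theorem~\ref{thm:bg} to the space of changes to their weights that preserve \eqref{eq:sums}.
Add $K^{1/2}$ times a vector of random signs to the weights. Each weight moves by at most $n$.

In the fine regime, weights stay powers of two.
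Choose a weight $w$, and give each vertex $u$ a side and a value $\theta_u$.
Consider the free edges of weight $w$ that join opposite sides and have $\theta_{e,u}=\theta_u$ at both ends.
By averaging, the choices can be made so that there are $\Omega(kN/\log^3n)$ such edges.
Greedily split all but $2N$ of them into edge-disjoint even cycles of length at most $s=2\lceil\log N\rceil$.
For each cycle, a fair coin decides which alternating half is doubled; the other half is deleted.

\medskip
From now on, sums over $e$ range over all edges that have ever joined $S$, with $w_e=0$ for deleted ones.
The adversary \emph{wins} if at some moment either of the following holds:
\begin{itemize}
\item some $v$ has $\big|\sum_{e=ux}(w_e-\omega_e)(v_u-v_x)^2\big|>12\rho\,\cL(v)$;
\item more than $20kN$ edges are set aside or lie in $S$ without being free.
\end{itemize}

\begin{theorem}\label{thm:game}
Whp, the adversary never wins.
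\end{theorem}

In the coarse regime we also delete any edge whose weight falls below $U$, and we allow all weights to be rounded down to integers at most $n^c$ times.
An edge loses at most $2U\le2\omega_e/U$ in this way.
In total this perturbs each matrix below by $O(m/U)$ in norm, and the potential of Section~\ref{sec:proof} by a factor of at most $2$.
All estimates have room for this, and we omit it from the notation.

\section{Bounding the Total Variation}

We first choose coordinates in which an edge is a two-sparse vector plus a very short one.
We then bound the variance that an edge can accumulate in these coordinates.

For a piece $P$ and a vector $y$, let $\bar y_P$ be the degree-weighted mean of $y$ on $P$.
Let $\hat y_P$ be the projection of $y|_P$ onto the eigenspaces of the random walk on $P$ with eigenvalue at least $1/2$.

\begin{lemma}\label{lem:piece}
Every piece has at least $B$ vertices, and for all $y$ and $u\in P$,
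\[
\sum_{x\in P}\omega_Pd_P(x)(y_x-\hat y_{P,x})^2\le2L_P(y),\qquad k\omega_P(\hat y_{P,u}-\bar y_P)^2\le\frac{L_P(y)}{\phi B}.
\]
\end{lemma}
\begin{proof}
The first inequality is the spectral theorem.
Let $A$ be the normalized adjacency matrix of $P$, and let $\Pi$ project onto its eigenvalues that are at least $1/2$.
We claim that $\Pi_{uu}\le1/B$.

In the fine regime, $\Pi_{uu}\le4\norm{Ae_u}^2\le4/k$.
In the coarse regime, the ball of radius $r=g/2-1$ around $u$ induces a tree.
Lemma~\ref{lem:sparse} gives $\norm{A^re_u}\le(5\eps)^r$, so $\Pi_{uu}\le(10\eps)^{2r}\le1/B$.

Since $\tr\Pi\ge1$, the piece has at least $B$ vertices. Finally,
\[
\omega_Pd_P(u)(\hat y_{P,u}-\bar y_P)^2\le\Pi_{uu}\sum_x\omega_Pd_P(x)(y_x-\bar y_P)^2\le\frac{L_P(y)}{\phi B}.\qedhere
\]
\end{proof}

So there are at most $N\ell^2/B\le n$ pieces.
Each link graph has girth greater than $2\lceil\log n\rceil$, hence at most twice as many links as nodes.
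The total number of links, which is the number of rejections, is therefore $\lesssim N/\sqrt B$.
Each rejection sets aside at most $k\ell$ edges, so \emph{at most $kN$ edges are ever set aside}.

Define the \emph{background} at $u$ by $c_u(y)=D_u^{-1}\sum_P\omega_Pd_P(u)\hat y_{P,u}$, summed over the pieces that accepted $u$.
The purpose of the filter is to make backgrounds nearly constant along edges.

\begin{lemma}\label{lem:background}
If $e=ux$ has joined $S$, then at all later times $\Lambda\omega_e(c_u(y)-c_x(y))^2\le\frac12\delta\eps^2\cL(y)$ for all $y$.
\end{lemma}
\begin{proof}
By homogeneity and continuity we may assume $\cL(y)\le1$ and prove the bound $\frac12\delta\eps^2$.
A link $PP'$ of weight $\omega$ was created by a common vertex $z$, and
\[
k\omega(\bar y_P-\bar y_{P'})^2\le2\omega_Pd_P(z)(y_z-\bar y_P)^2+2\omega_{P'}d_{P'}(z)(y_z-\bar y_{P'})^2 .
\]
Each pair $(z,P)$ is charged at most $\ell^2$ times.
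By the spectral gap, the left sides sum over all links to at most $2\ell^2/\phi\lesssim1$.

Suppose $u$ was accepted in $P$ when its anchor was $P'$.
There were $t$ link-disjoint short paths between them, and one of these has energy $\lesssim1/t$.
Hence $k\min\{\omega_P,\omega_{P'}\}(\bar y_P-\bar y_{P'})^2\lesssim1/t$.

The anchor of $u$ changes at most $\ell^2$ times and only gets heavier.
Let $P^*$ be the current anchor.
The triangle inequality and Lemma~\ref{lem:piece} show that every $P$ that accepted $u$ satisfies
\[
|\bar y_P-\bar y_{P^*}|+|\hat y_{P,u}-\bar y_{P^*}|\lesssim(kt\omega_P)^{-1/2}.
\]
The coefficient of $\hat y_{P,u}$ in $c_u(y)$ is at most $\ell\omega_P/\omega_{P^*}$, and $\omega_P\le\omega_{P^*}$.
So $|c_u(y)-\bar y_{P^*}|\lesssim(kt\omega_{P^*})^{-1/2}$, and thus $|c_u(y)-\bar y_P|\lesssim(kt\omega_P)^{-1/2}$.

Apply this at both ends of $e$, with $P$ the piece of $e$.
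We get $\Lambda\omega_e(c_u(y)-c_x(y))^2\lesssim\eps^2B^{-1/2}$, which is enough because $\delta=B^{-1/3}$.
\end{proof}

Now treat $v,y\in\mathbb R^N$ and $\tau\in\mathbb R$ as independent variables, and let
\[
Q(v,y,\tau)=\sum_P\ \sum_{u\text{ accepted in }P}\omega_Pd_P(u)(v_u-\hat y_{P,u})^2+\cL(y)+\tau^2 .
\]
This quadratic form only increases during the game.
Lemma~\ref{lem:piece} gives $Q(v,v,0)\le3\cL(v)$.
Completing squares,
\[
Q=\sum_uD_u(v_u-c_u(y))^2+Q'(y)+\tau^2,\qquad\text{where }Q'\ge\cL .
\]
So, modulo its kernel, $Q$ has orthonormal coordinates of two kinds.
The \emph{vertex coordinates} are $z_u=\sqrt{D_u}\,(v_u-c_u(y))$.
The \emph{background coordinates} are any orthonormal coordinates for $Q'(y)+\tau^2$.
There are at most $2N+1$ coordinates in all.

To an edge $e=ux$ attach the linear functional $v_u-v_x+\tau/\sqrt{m\omega_e}$.
The variable $\tau$ serves only to count edges.
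In the current coordinates this functional is a vector $a_e=\alpha_e+\gamma_e$, where
\begin{equation}\label{eq:ag}
\alpha_e=\frac{e_u}{\sqrt{D_u}}-\frac{e_x}{\sqrt{D_x}},\qquad \gamma_e\text{ lies in the background coordinates},\qquad \norm{\gamma_e}^2\le\frac{\delta\eps^2}{\Lambda\omega_e}.
\end{equation}
The last bound follows from Lemma~\ref{lem:background} and $\Lambda/m\le\delta\eps^2/2$.

By Jensen's inequality and Lemma~\ref{lem:piece}, $\sum_uD_u(y_u-c_u(y))^2\le2\cL(y)$.
Therefore $\sum_{e=ux}\omega_e(c_u(y)-c_x(y))^2\le10\cL(y)$.
The vertex coordinates contribute a constant $2$ and $\tau$ contributes $1$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:mass}
\sum_e\omega_ea_ea_e^\top\preceq13I .
\end{equation}
Since $k\omega_e\le D_u$, and a move at most doubles a free edge, we also have for all $u\in e$
\begin{equation}\label{eq:caps}
w_e\le2D_u/k,\qquad w_e\le2\Lambda\omega_e,\qquad \sum_{e'\ni u}w_{e'}=\sum_{e'\ni u}\omega_{e'}\le D_u .
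\end{equation}

We can now bound the variation. Define
\[
r_e(w)=\sum_{u\in e}\min\Big\{\frac1{\theta_{e,u}},\frac{\theta_{e,u}}{(kw)^2}\Big\}+\frac1{k\Lambda\omega_e}.
\]
Let $\psi_e$ be the function with $\psi_e''=r_e/\eps$ and $\psi_e(0)=\psi_e'(0)=0$.

\begin{lemma}\label{lem:budget}
Every free edge satisfies $\norm{\alpha_e}^2+\norm{\gamma_e}^2/\delta\le r_e(w_e)\le5/(k\omega_e)$.
Moreover $0\le\psi_e'\le6\eps$ on $[0,2\Lambda\omega_e]$.
\end{lemma}
\begin{proof}
We have $k\omega_e/2\le\theta_{e,u}\le D_u$, and \eqref{eq:free} gives $1/D_u\le\theta_{e,u}/(kw_e)^2$.
With \eqref{eq:ag}, this proves the first claim.
Each of the three terms of $r_e$ has integral at most $2/k$ over $[0,2\Lambda\omega_e]$, which proves the second.
\end{proof}

The point of the lemma is that $r_e$ is fixed when $e$ is inserted, yet it dominates the leverage of $e$ whenever $e$ moves, whatever the adversary does later.
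Define the error matrix and its two compensated versions by
\[
M=\sum_e(w_e-\omega_e)a_ea_e^\top,\qquad
\Theta=\sum_e\big(\psi_e(w_e)-\psi_e(\omega_e)\big)a_ea_e^\top,\qquad M^\pm=\pm M-\Theta .
\]
An Insert move does not change these as quadratic forms in $(v,y,\tau)$. It only increases $Q$.

\begin{lemma}\label{lem:enough}
If $\lambda_{\max}(M^+)$ and $\lambda_{\max}(M^-)$ are at most $3\rho$, then $\norm M\le4\rho$, $\norm{M^\pm}\le5\rho$, and neither winning condition holds.
\end{lemma}
\begin{proof}
By \eqref{eq:mass} and Lemma~\ref{lem:budget}, $\norm\Theta\le6\eps(13+\norm M)$.
Together with $\norm M\le3\rho+\norm\Theta$, this gives both norm bounds.
Evaluating $M$ at $(v,v,0)$ rules out the first winning condition.

Evaluating at $(0,0,1)$ gives $\sum_ew_e/\omega_e\le2m$.
So at most $2m/\Lambda=16kN$ edges have $w_e>\Lambda\omega_e$.
The second sum in \eqref{eq:sums} equals $\sum_{e\ni u}\omega_e\theta_{e,u}^{-1/2}$, which is at most $\int_0^{D_u}\sqrt{2/x}\,dx\le3\sqrt{D_u}$.
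An edge that violates \eqref{eq:free} at $u$ contributes more than $\sqrt{D_u}/k$ to it, so there are at most $3k$ such edges at $u$.
Adding the edges set aside gives at most $20kN$.
\end{proof}

\section{The Proof}\label{sec:proof}

Stop the game as soon as $\lambda_{\max}(M^+)$ or $\lambda_{\max}(M^-)$ exceeds $3\rho$.
By Lemma~\ref{lem:enough}, it suffices to show that whp this never happens.
Throughout, $A$ denotes either $M^+$ or $M^-$, and $r_e=r_e(w_e)$.

\subsection{The coarse regime}

High girth forces every free edge to be almost orthogonal to the large eigenvalues of $A$.

\begin{lemma}\label{lem:tail}
Before the game is stopped, let $\Pi$ project onto the eigenvalues of $A$ that exceed $\rho$.
Then $\norm{\Pi a_e}^2\le r_e/\log n$ for every free edge $e$.
\end{lemma}
\begin{proof}
Write $A=\sum_e\xi_ea_ea_e^\top$ and $X=\sum_e\xi_e\alpha_e\alpha_e^\top$.
Let $\zeta$ be supported on at most $\Delta^{4q}\le B$ vertex coordinates.

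By \eqref{eq:caps}, the matrix $\sum_e(w_e-\omega_e)\alpha_e\alpha_e^\top$ has zero diagonal.
The support of $\zeta$ induces a $2$-degenerate subgraph of $S$ and of each piece.
Apply Lemma~\ref{lem:sparse} to $S$.
Apply it also to each piece $P$, with $\omega_Pd_P(u)$ in place of $D_u$ and the vector restricted to the accepted vertices.
These bound the quadratic form of the zero-diagonal matrix at $\zeta$ by $(5+5)\eps\norm\zeta^2$.
The terms involving $\psi_e$ contribute at most $12\eps\norm\zeta^2$. Hence
\begin{equation}\label{eq:local}
|\zeta^\top X\zeta|\le22\eps\norm\zeta^2\le\tfrac\rho2\norm\zeta^2 .
\end{equation}

By \eqref{eq:ag} and \eqref{eq:caps}, $|\xi_e|\norm{\alpha_e}\norm{\gamma_e}\le6\sqrt\delta\,\eps^2$.
At most $\Delta^3$ edges meet any vertex, and $\sqrt\delta\le\Delta^{-10q}$. So
\begin{equation}\label{eq:leak}
\norm{(A-X)\zeta}=\Big\|\sum_e\xi_e\langle\alpha_e,\zeta\rangle\gamma_e\Big\|\le\eps\Delta^{-5q}\norm\zeta .
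\end{equation}

Fix a free edge and write $\alpha=\alpha_e$.
The vectors $\alpha,X\alpha,\dots,X^q\alpha$ are supported on a common set of at most $2(\Delta^3+1)^q\le\Delta^{4q}$ vertices.
Thus \eqref{eq:local} gives $\norm{X^i\alpha}\le(\rho/2)^i\norm\alpha$ for $i\le q$.
Now use
\[
A^q\alpha=X^q\alpha+\sum_{i<q}A^{q-1-i}(A-X)X^i\alpha,
\]
together with \eqref{eq:leak} and $\norm A\le5\rho$.
We obtain $\norm{A^q\alpha}\le2(\rho/2)^q\norm\alpha$, so $\norm{\Pi\alpha}\le2\norm\alpha/\log n$.
Therefore $\norm{\Pi a_e}^2\le8\norm\alpha^2/\log^2n+2\norm{\gamma_e}^2$, and Lemma~\ref{lem:budget} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game} in the coarse regime]
Let $\beta=(c+5)\log n/\rho$ and $\Phi=\tr e^{\beta A}$.

An Insert move increases $Q$.
By the min-max principle, the number of eigenvalues of $A$ above any positive level does not increase.
So $\Phi$ grows by at most $2N+1$, as in \cite[Lemma 4.3]{GKP26}.

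Now consider a Thin move.
In an eigenbasis of $A$, the second derivative of $\Phi$ in direction $Y$ is the positive semidefinite form
\[
\cH(Y)=\beta\sum_{i,j}\frac{e^{\beta\lambda_i}-e^{\beta\lambda_j}}{\lambda_i-\lambda_j}\,Y_{ij}^2 .
\]
For $\lambda_i\ge\lambda_j$ the quotient is at most $e^{\beta\lambda_i}\min\{\beta,1/(\lambda_i-\lambda_j)\}$.
Separating the case $\lambda_i\le2\rho$, this is at most $\beta e^{2\beta\rho}+e^{\beta\lambda_i}\big(1/\rho+\beta\,\mathbf 1[\lambda_j>\rho]\big)$.
By Lemmas~\ref{lem:budget} and~\ref{lem:tail}, every free edge therefore satisfies
\begin{equation}\label{eq:hess}
\cH(a_ea_e^\top)\le\beta^2e^{2\beta\rho}r_e^2+\frac{2(c+6)\beta r_e}{\rho}\,a_e^\top e^{\beta A}a_e .
\end{equation}

Let $f_e$ be the change in $w_e$, so that $\E f_e=0$ and $\E f_e^2=K_{ee}$.
Since $|f_e|\le n$ and $w_e\ge U$, the coefficient of $a_ea_e^\top$ in $A$ changes by
\[
(\pm1-\psi_e'(w_e))f_e-\chi_e,\qquad\text{where}\quad \frac{r_ef_e^2}{4\eps}\le\chi_e=O(f_e^2/\omega_e).
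\]
We have $K\preceq4\operatorname{diag}(K)$ and $(\pm1-\psi_e')^2\le2$. Taylor's theorem gives
\[
\E[\text{change in }\Phi]\le\sum_eK_{ee}\Big(-\frac{\beta r_e}{4\eps}\,a_e^\top e^{\beta A}a_e+4\cH(a_ea_e^\top)\Big)+n^{O(1)}\,\E\Big(\sum_e\frac{|f_e|}{\omega_e}\Big)^3 .
\]
The exponent in $n^{O(1)}$ depends only on $c$, because $\beta\norm A=O(\log n)$.
As $|f_e|/\omega_e\le n/U^2$, the last term is at most $\sum_eK_{ee}/\omega_e^2$ for large $U$.
Since $\rho\ge32(c+6)\eps$, the negative term cancels the second term of \eqref{eq:hess}.
Using $r_e\le5/(k\omega_e)$, what remains is
\[
\E[\text{change in }\Phi]\le O(\log^2n)\,e^{2\beta\rho}\sum_eK_{ee}/\omega_e^2 .
\]

Each $w_e$ is a martingale in $[0,2\Lambda\omega_e]$.
So the expected sum of $K_{ee}/\omega_e^2$ over the whole game is at most $4\Lambda^2$ for each of the at most $m$ edges.
Adding the at most $n$ Insert moves, we get $\E\Phi\le n^3e^{2\beta\rho}$ for the stopped game after any number of moves.
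If $\lambda_{\max}(A)>3\rho$, then $\Phi>e^{3\beta\rho}$.
By Markov's inequality this has probability at most $n^3e^{-\beta\rho}\le n^{-c-2}$.
\end{proof}

\subsection{The fine regime}

Here the girth is unrestricted.
Instead we use the fact that there are few Thin moves, and that each one behaves like its free model.

\begin{proof}[Proof of Theorem~\ref{thm:game} in the fine regime]
Each Thin move deletes $\Omega(kN/\log^3n)$ edges, so there are at most $T=\ell^4$ of them. Let $\eta=\rho/T$.
For a vertex set $W$, let $\Pi_W$ project onto its vertex coordinates.
We show that whp, after $j$ Thin moves and for both choices of $A$,
\begin{equation}\label{eq:ladder}
A+\rho\Pi_W\preceq(\rho+2j\eta)I\qquad\text{for all }|W|\le s .
\end{equation}
This gives $\lambda_{\max}(A)\le3\rho$ throughout, and it holds at the start.

Suppose an Insert move accepts $u$ in $P$.
By Cauchy--Schwarz, $D_u(v_u-c_u(y))^2$ grows by at most $\omega_Pd_P(u)(v_u-\hat y_{P,u})^2$, and this term is added to $Q$.
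So Insert moves preserve \eqref{eq:ladder}.

Now condition on everything before a Thin move with common weight $w$.
The move changes $A$ by $\sum_C\sigma_CY_C-\Psi$, where the $\sigma_C$ are independent signs, one per cycle, and
\[
Y_C=\sum_{e\in C}\kappa_ea_ea_e^\top,\qquad \kappa_e=\iota_e\Big(\pm w-\frac{\psi_e(2w)}2\Big),\qquad
\Psi=\sum_C\sum_{e\in C}\Big(\frac{\psi_e(2w)}2-\psi_e(w)\Big)a_ea_e^\top .
\]
The signs $\iota_e$ alternate around each cycle.
We have $|\kappa_e|\le2w$.
Since $r_e$ is non-increasing and $r_e(2w)\ge r_e(w)/4$, we also have $\Psi\succeq\frac{w^2}{8\eps}\sum_C\sum_{e\in C}r_ea_ea_e^\top$.

\emph{The parameters of Theorem~\ref{thm:free}.}
Free edges satisfy $w\norm{a_e}^2\le3\eps^2$ and $w\norm{\gamma_e}^2\le\delta\eps^2$.
Also $\sum_ew_ea_ea_e^\top\preceq14I$, by \eqref{eq:mass} and Lemma~\ref{lem:enough}.
Cauchy--Schwarz on each cycle gives $R\lesssim\eps^2$ and $\sigma\lesssim\eps$.

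To bound $\nu$, take a symmetric $F$ with $\norm F_F=1$.
Split $a_ea_e^\top$ into the diagonal of $\alpha_e\alpha_e^\top$, its off-diagonal part, and the terms involving $\gamma_e$.
On the diagonal, the terms $\pm\iota_ew$ cancel around each cycle, leaving coefficients of size at most $6\eps w$.
By Cauchy--Schwarz on each cycle, and summing over the moving edges,
\[
\sum_C\tr(FY_C)^2\lesssim\sum_{e=ux}w^2\Big[\eps^2\Big(\frac{F_{uu}^2}{D_u^2}+\frac{F_{xx}^2}{D_x^2}\Big)+\frac{F_{ux}^2}{D_uD_x}+\norm{\gamma_e}^2\norm{F(\alpha_e+a_e)}^2\Big].
\]
The first part is $O(\eps^4)$, by $w\le\eps^2D_u$ and \eqref{eq:caps}.
The second is $O(\ell^2\eps^4)$, since at most $\ell^2$ edges are parallel.
The third is $O(\delta\eps^2)$.
Hence $\nu^2\lesssim\delta\eps^2$.

Both $\delta$ and $\eps$ are smaller than every fixed negative power of $\log n$.
So with $p=\log^3n$, the error term in Theorem~\ref{thm:free} is at most $\eta/2$, and also $s\nu^2/\eta\le\eta/2$ and $sT\delta\le2$.

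\emph{The free model.}
Let $b=\rho+(2j+1)\eta$ and $Z_0=(bI-A)^{-1}$.
Applying \eqref{eq:ladder} to the vertex set $W$ of a cycle $C$ gives $Z_0\preceq(\rho\Pi_W+\eta I)^{-1}$.
Each vertex of $C$ meets two of its edges, so for every vector $\zeta$,
\[
\zeta^\top Y_CZ_0Y_C\zeta\le\sum_{e\in C}\kappa_e^2\langle a_e,\zeta\rangle^2\Big(\frac{2\norm{\alpha_e}^2}\rho+\frac{s\norm{\gamma_e}^2}\eta\Big)\le\frac{8w^2}\rho\sum_{e\in C}r_e\langle a_e,\zeta\rangle^2 .
\]
The last step is Lemma~\ref{lem:budget}.
As $\rho\ge64\eps$, we conclude that $\sum_CY_CZ_0Y_C\preceq\Psi$.

Now fix any $W$ with $|W|\le s$, and let $Z=(bI-A-\rho\Pi_W)^{-1}$.
By \eqref{eq:ladder}, $0\prec Z\preceq I/\eta$.
Thus $Z-Z_0$ is positive semidefinite, with rank at most $s$ and norm at most $1/\eta$.
Every unit vector $\zeta$ has $\norm{\sum_CY_C\zeta\zeta^\top Y_C}\le\nu^2$.
Hence $\sum_CY_CZY_C\preceq\Psi+\frac\eta2I$, and
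\[
(A+\rho\Pi_W-\Psi)+Z^{-1}+\sum_CY_CZY_C\preceq\big(b+\tfrac\eta2\big)I .
\]
Theorem~\ref{thm:free} now gives \eqref{eq:ladder} for $j+1$ and this $W$, except with probability $O(Ne^{-\log^3n})$.
A union bound over the $e^{O(\log^2n)}$ sets, the two signs and the $T$ moves completes the proof.
\end{proof}

\section{Application to Streaming Sparsification}

The algorithm samples the stream and splits vertices to bound their degrees.
Sampled edges then wait in a \emph{pool} until they can be played as pieces.
The following lemma finds the pieces.

\begin{lemma}\label{lem:extract}
Let $\Gamma$ be a simple graph on $N$ vertices with $8kN$ edges and weights in $[U^2,n^{O(1)}]$.
In polynomial time we can find a power of two $\omega\ge U^2$ and vertex-disjoint connected subgraphs with these properties.
As unweighted graphs they have minimum degree at least $k$ and spectral gap at least $\phi$.
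All their edges have weight at least $\omega$, and $\Omega(kN/\log n)$ of them have weight less than $2\omega$.
\end{lemma}
\begin{proof}
An edge has class $j$ if its weight lies in $[2^j,2^{j+1})$.
Let $\Gamma_j$ be the $4k$-core of the edges of class at least $j$, obtained by repeatedly peeling vertices of degree less than $4k$.
Call an edge of class $j$ \emph{bad} if it is not in $\Gamma_j$.

Let $j(u)$ be the largest $j\ge0$ with $u\in\Gamma_j$, or $-1$ if there is none.
Order the vertices by $j(u)$, breaking ties by the peeling order for $\Gamma_{j(u)+1}$.
A bad edge with earlier endpoint $u$ has class greater than $j(u)$, and it is still present when $u$ is peeled.
So fewer than $4kN$ edges are bad.
There are $O(\log n)$ classes, so some $\Gamma_j$ contains $\Omega(kN/\log n)$ edges of class $j$. Take $\omega=2^j$.

Starting from $\Gamma_j$, delete any vertex of degree less than $k$.
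If there is none and some component has gap less than $\phi$, delete the edges of a Cheeger cut of conductance at most $\sqrt{2\phi}$. Repeat until neither applies.
Charging each cut to its side of smaller volume shows that $O(\sqrt\phi\,kN\log n)=O(kN/\log^2n)$ edges are cut.

A deleted vertex has already lost more than $3k$ edges, and it takes fewer than $k$ with it.
If $a$ edges are cut and $a'$ are deleted with vertices, then $3a'\le2a+a'$, so $a'\le a$.
Most of the class $j$ edges therefore survive.
\end{proof}

\paragraph{The pool.}
In both regimes, a pool edge is dropped when its weight falls below $U^2$.
In the fine regime the pool is a list in which parallel edges are merged, and $\Gamma$ denotes the whole pool.

In the coarse regime the pool has levels $0,\dots,h$, where $h=\lceil\log\Delta\rceil$, and new edges enter level $0$.
Let $\mu=\Theta(kNh^2)$ be the size bound of Theorem~\ref{thm:bss} at accuracy $\eps/h$.
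When a level has at least $2\mu$ edges, we sparsify it at this accuracy and move the result to the next level.
Weights are always rounded down to $10h$ significant bits.
Here $\Gamma$ denotes a maximal set of pool edges such that $S\cup\Gamma$ has girth greater than $g$.

Let $H$ be the union of the pool, $S$ and the edges set aside, with copies of each vertex identified and weights divided by $U^3$.
The algorithm is given in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6in}
\textsc{Robust-Sample}$(\eps)$. When an edge $e$ of weight $w$ arrives:
\begin{enumerate}
\item Let $R_H(e)\in(0,\infty]$ be the effective resistance between its endpoints in $H$.
Round $\min\{1,2Ck\,wR_H(e)\log n\}$ up to a power of two $p$.
With probability $1-p$, ignore $e$ and wait for the next edge.
\item Attach $e$ to the current copies of its endpoints, starting a new copy of a vertex whenever its current copy has received $\Delta$ edges.
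Add $e$ to the pool with weight $U^3w/p$.
\item Repeat until neither step applies:
\begin{enumerate}
\item If $S$ has at least $8kN$ free edges, Thin.
\item Otherwise, if $|\Gamma|\ge8kN$, apply Lemma~\ref{lem:extract} to $8kN$ edges of $\Gamma$.
Subtract $\omega$ from the pool weight of each edge in the resulting subgraphs, and Insert these subgraphs as pieces of weight $\omega$.
\end{enumerate}
\item Round the weights of $S$ down to integers.
\end{enumerate}
To report a sparsifier, apply Theorem~\ref{thm:bss} to $H$ with accuracy $\eps$.
\end{minipage}}
\caption{Resparsification against an adaptive adversary.}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:stream}
For every $\eps\in(0,1)$ there is a one-pass algorithm with the following guarantee.
Against any adversary who sees its memory and all its past coins, whp it stores $O(n\eps^{-2}\log n)$ bits between arrivals, and after every arrival it can report a reweighted subgraph $\tilde G$ with $O(n\eps^{-2})$ edges such that
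\[
(1-\eps)L_G\preceq L_{\tilde G}\preceq(1+\eps)L_G .
\]
Each arrival is processed in expected polynomial time.
\end{theorem}
\begin{proof}
We analyze \textsc{Robust-Sample} up to the first moment at which one of the guarantees below fails.
Until then, $H$ is within a factor $2$ of the graph seen so far.

\emph{Sampling.}
The probabilities meet the condition of Theorem~\ref{thm:online}, and they are $O(k\tau_i\log n)$.
So whp the sampled graph is always a $(1\pm\eps)$ approximation of $G$.
By a scalar martingale Chernoff bound, whp it has $O(nk\log^2n)\le n\Delta/2$ edges.
There are then at most $N$ vertex copies, each of degree at most $\Delta$.
Identifying copies preserves spectral inequalities, so it suffices to approximate the sampled graph on the copies. Call its Laplacian $I_0$.

\emph{The moves are legal.}
In the coarse regime, let $I_j$ be the Laplacian of everything that has entered level $j$.
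Then $I_{j+1}\preceq(1+\eps/h)I_j$, so $I_j\preceq2I_0$ and all weights are $n^{O(1)}$.
At most $n\Delta/2^{j+1}$ edges enter level $j$, so level $h$ never overflows.

In either regime, consider the total bit length of the pool weights.
It rises only when an edge enters the pool or a level.
This happens at most $n\Delta$ times, with a rise of $O(\log n)$ each time.
By Lemma~\ref{lem:extract}, each execution of step 3(b) lowers it by $\Omega(kN/\log n)$.
So step 3(b) runs $O(\ell\log^2n)\le\ell^2$ times.
Each vertex therefore lies in at most $\ell^2$ pieces, and the pieces have at most $m$ edges.
The girth condition holds by the choice of $\Gamma$.
Theorem~\ref{thm:game} applies, with the stream and the pool together acting as the adversary.

\emph{Accuracy.}
In the coarse regime, an edge is rounded at most $\ell^2+1$ times per level, and so loses at most an $\eps/h$ fraction of the weight with which it entered that level.
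Sparsification and rounding at level $j$ thus cause a total error between $-\frac{2\eps}hI_j$ and $\frac{2\eps}hI_j$.
In both regimes, dropping an edge loses at most a $1/U$ fraction of its sampled weight.
Hence the pool and the pieces together are a $(1\pm O(\eps))$ approximation of $I_0$.
In particular $\cL(v)\le2v^\top I_0v$.
By Theorem~\ref{thm:game}, replacing the pieces by $S$ and the edges set aside adds error $O(\eps)$.
So $H$ and the reported graph are $(1\pm O(\eps))$ approximations of $G$, and we rescale $\eps$.

\emph{Space.}
After step 3, $S$ has fewer than $8kN$ free edges and $|\Gamma|<8kN$.
By Theorem~\ref{thm:game}, $S$, $\Gamma$ and the edges set aside take $O(kN)$ words, including the values $\omega_e$ and $\theta_{e,u}$.
The copies, degrees, anchors and links take $O(N)$ words.
In the fine regime nothing else is stored.

In the coarse regime the pool has $O(kNh^3)$ further edges.
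By maximality of $\Gamma$, the ends of each are joined by a path of fewer than $g$ edges in $S\cup\Gamma$, a graph of maximum degree at most $\Delta$.
List the edge under one endpoint and name the other by this path.
With its weight and level, the edge takes $O(gh)$ bits.
Since $h=O((\log n)^{1/6})$ and $g=O(h\log\log n)$, the total is
\[
O(kN\,h^5\log\log n)=O\big(kN(\log n)^{5/6}\log\log n\big)\text{ bits}.
\]

\emph{Time.}
There are at most $\ell^4$ Thin moves in the fine regime.
In the coarse regime, each Thin move raises $\sum_ew_e^2$ by $\tr K\ge1$ in expectation.
This sum, and the total amount removed from it by rounding and deletion, are $n^{O(1)}$.
So the expected number of moves is polynomial, and each step takes polynomial time.
\end{proof}

\end{document}
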